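# Local Filters and Group Sparsity in Frequency: the Inductive Bias of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalising the weights of a linear convolutional network induces a penalty on the predictor that it computes. When the filters are as large as the input, this is known to be an $\ell_{2/L}$ penalty on the Fourier coefficients, where $L$ is the depth. Gunasekar, Lee, Soudry and Srebro left open its form for local filters, and the explicit bounds obtained since can be polynomially far apart. We determine the penalty up to constant factors for every kernel size $K$ and every depth. It is obtained by running heat flow on the power spectrum of the predictor for time $1/(LK^2)$ and integrating the $L$-th root of the result. For one-dimensional inputs with one channel, this formula is accurate to a factor of $3$, whatever the input length, kernel size, depth and widths. Equivalently, the network imposes group sparsity on frequency bands of width $2\pi/K$. Unequal kernel sizes give a hierarchy of groups, and several input channels give a Schatten penalty on each band. We deduce that interpolation with minimum weight norm attains the minimax rate over networks of bounded norm with local filters. We also show that local filters replace the exact recovery of Fourier-sparse targets by a power law, whose exponent is exactly $4(L-1)$.

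## 1 Introduction

### 1.1 Background

An overparameterised network can fit its training data in many ways, and the size of its weights largely decides which fit is chosen. Weight decay penalises their Euclidean norm explicitly. Gradient descent on homogeneous classifiers does so implicitly, by approaching stationary points of a norm minimisation problem (Lyu and Li, 2020). This leads to the *representation cost* of a function, which is the least squared norm of weights that compute it.

Linear networks isolate the effect of the architecture on this cost. A fully connected linear network and a convolutional one express the same predictors, but prefer very different ones. With one output, the former induces the Euclidean norm. The latter induces sparsity in the Fourier domain, provided that every filter covers the entire input (Gunasekar et al., 2018).

### 1.2 Networks with local filters

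The filters used in practice are much smaller than the input. Gunasekar et al. (2018, Section 6) singled out this discrepancy and left open the penalty induced by filters of bounded size.

The difficulty is that convolution is simple in frequency, whereas locality is simple in space. A filter of full size can assign its gain to each frequency separately. The gains of a local filter are coupled, and the minimisation no longer splits over frequencies.

### 1.3 Frequency resolution and heat flow

A filter of length $K$ cannot distinguish frequencies at distance much less than $1/K$. Once the network pays to amplify one frequency, it amplifies the neighbouring ones at little extra cost. This suggests a group structure on the frequencies, although the architecture specifies no groups.

Penalties with such soft groups can be formed by averaging squared coefficients locally and then taking square roots. They appear in topographic independent component analysis (Hyvärinen et al., 2001). Ghosh and Mukherjee (2025) perform the averaging by heat flow on a graph, which interpolates between the lasso and the group lasso of Yuan and Lin (2006). At depth two and with one input channel, the functional used below is their penalty with the frequency torus in place of the graph.

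### 1.4 Our contributions

We give explicit formulas for the representation cost, accurate up to constant factors, at all kernel sizes and depths. For one input channel the constants depend only on the spatial dimension (Theorem 1). This remains true when each layer has its own kernel size (Theorem 2). For many input channels we obtain a low-rank penalty, with constants that do not depend on the number of channels at any fixed depth (Theorem 3).

We then study learning from random examples. Theorem 4 gives matching upper and lower error bounds over networks of bounded norm. Theorem 5 finds the learning curve for Fourier-sparse targets, and exhibits behaviour that is absent for filters of full size.

## 2 The representation cost and its known forms

The Fourier description for filters of full size has been extended to group convolutions (Lawrence et al., 2022) and to several channels (Godfrey et al., 2022). Wen and Jacot (2024) study related frequency structure in very deep nonlinear networks.

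Less is known for local filters. Yun et al. (2021) analyse gradient flow with very small filters on a single example. Pilanci and Ergen (2020) and Dai et al. (2021) give variational descriptions, which leave an optimisation problem to be solved. Kohn et al. (2022) describe the algebraic geometry of the function space.

The closest work is that of Jagadeesan et al. (2022), on networks of depth two. They express the cost as a semidefinite program, and show that for one input channel it does not depend on the hidden width. For inputs of length $D$ they have closed forms at $K\in\{1,2,D\}$. At other kernel sizes their explicit bounds read, in the normalisation of Section 3,

$$
\max\Big\{\frac{\|w\|_2}{\sqrt K},\ \frac{\|\hat w\|_1}{\sqrt D}\Big\}\le \mathcal R(w)\le \min\Big\{\|w\|_2,\ \sqrt{\frac{\lceil D/K\rceil}{D}}\,\|\hat w\|_1\Big\}.
$$

To our knowledge, these are the best explicit bounds available. If $K=\sqrt D$ and $\hat w$ is flat on $\sqrt D$ frequencies, the two sides differ by a factor $D^{1/4}$. Our results show that the lower bound has the right order when those frequencies are adjacent, and the upper bound when they are evenly spread. Thus no formula that ignores the positions of the frequencies can close the gap.

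## 3 Convolutional networks and the diffused spectrum

Inputs are functions $x:\mathbb Z_D^d\to\mathbb R^{c_0}$, and $N=D^d$. A network of depth $L\ge2$ has $m=L-1$ circular convolutional layers and a dense readout. Layer $l$ has kernel size $K_l\le D$ and weights $U_l(s)\in\mathbb R^{c_{l-1}\times c_l}$, indexed by $s\in\{0,\dots,K_l-1\}^d$. Starting from $h_0=x$, it computes

$$
h_l(j)=\sum_s U_l(s)^\top h_{l-1}(j+s).
$$

The output is $\sum_j v(j)^\top h_m(j)$, where $v(j)\in\mathbb R^{c_m\times c_L}$. It equals $\sum_j w(j)^\top x(j)$ for the predictor $w=U_1*\cdots*U_m*v$. The number of outputs $c_L$ is arbitrary. Unmarked norms are Euclidean or Frobenius norms.

The representation cost per layer is

$$
\mathcal R(w)=\min\frac1L\Big(\|v\|^2+\sum_{l=1}^m\|U_l\|^2\Big)=\min\Big(\|v\|^2\prod_{l=1}^m\|U_l\|^2\Big)^{1/L}, \tag{1}
$$

where the minima are over weights representing $w$. The two expressions agree by the AM–GM inequality and a rescaling of the layers.

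Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Integrals without a stated domain are over $\mathbb T^d$ with its uniform probability measure. The frequency grid is $\Omega=(2\pi/D)\mathbb Z_D^d$, and its periodic extension is $\tilde\Omega=(2\pi/D)\mathbb Z^d$. Put

$$
\hat w(\omega)=N^{-1/2}\sum_jw(j)e^{-ij\cdot\omega},\qquad A_l(\theta)=\sum_sU_l(s)e^{-is\cdot\theta}.
$$

We call $A_l$ the symbol of $U_l$. Then

$$
\hat w(\omega)=A_1(\omega)\cdots A_m(\omega)\hat v(\omega),\qquad \int\|A_l\|^2=\|U_l\|^2. \tag{2}
$$

Suppose for now that every kernel size equals $K$. Let $g_t(\xi)=(4\pi t)^{-d/2}e^{-|\xi|^2/4t}$ be the heat kernel. We define the *diffused spectrum* of $w$ by

$$
H(\theta)=(2\pi)^d\sum_{\omega\in\tilde\Omega}g_t(\theta-\omega)\,\hat w(\omega)\hat w(\omega)^*,\qquad t=\frac1{LK^2},
$$

and set

$$
\Lambda(w)=\int\operatorname{tr}\big(H(\theta)^{1/L}\big)\,d\theta. \tag{3}
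$$

The matrix $H(\theta)$ is $c_0\times c_0$, so it is a scalar for one input channel. It is the spectral estimate of Blackman and Tukey (1958), in which the autocorrelation of $w$ at lag $k$ is damped by $e^{-|k|^2/(LK^2)}$.

There is also a version with hard groups. Let $\mathcal B(M)$ be the partition of $[0,2\pi)^d$ into $M^d$ equal half-open cubes, which we call *bands*. Define

$$
\mu(Q)=\sum_{\omega\in\Omega\cap Q}\hat w(\omega)\hat w(\omega)^*,\qquad \Gamma(w)=K^{-dm/L}\sum_{Q\in\mathcal B(K)}\operatorname{tr}\big(\mu(Q)^{1/L}\big). \tag{4}
$$

When $c_0=1$, the summand is $\|\hat w_Q\|^{2/L}$, where $\hat w_Q$ is the restriction of $\hat w$ to $Q$. At depth two, $\Gamma$ is then a group lasso penalty.

### 3.1 Intuition behind the diffusion time

The following argument is heuristic and is not used in the proofs. A filter of unit norm can have squared gain of order $K^d$ on one band, or it can share this gain among several. If band $Q$ receives a share $\gamma(Q)$ in each layer, the readout has squared norm about

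$$
\sum_Q\frac{\|\hat w_Q\|^2}{(K^d\gamma(Q))^m}.
$$

The minimum over the shares is $\Gamma(w)^L$.

In (3), heat flow spreads a spectral line over a distance $\sqrt t$, and the $L$-th root widens it to $\sqrt{Lt}$. Matching this with the band width gives $t\approx1/(LK^2)$. The corresponding spatial scale $K\sqrt L$ is the effective receptive field described by Luo et al. (2016).

## 4 Theoretical guarantees

In this section $C$ is an absolute constant. All statements hold for every input size and every predictor.

**Theorem 1 (One input channel).** *Let $c_0=1$, let all kernel sizes equal $K$, and let the hidden widths be arbitrary. Then*

$$
3^{-d}\Lambda(w)\le\mathcal R(w)\le C^d\Lambda(w),\qquad C^{-d}\Gamma(w)\le\mathcal R(w)\le C^d\Gamma(w).
$$

*If $d=1$, then $\frac13\Lambda(w)\le\mathcal R(w)\le3\Lambda(w)$.*

At $K=1$ there is one band, and $\Gamma(w)=\|w\|^{2/L}$. At $K=D$ each band contains one frequency, and we recover the penalty of Gunasekar et al. (2018).

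The lower bound also constrains nonlinear networks of depth two. Insert biases and a $1$-Lipschitz activation after the convolution, and let $f$ be the resulting scalar function. Wherever the activations are differentiable, $\nabla f(x)=U_1*v_x$ with $\|v_x\|\le\|v\|$. Hence, for any such inputs $x_1,\dots,x_k$, the predictor $w=k^{-1/2}[\nabla f(x_1),\dots,\nabla f(x_k)]$ satisfies $\Lambda(w)\le3^d\|U_1\|\|v\|$.

We next allow unequal kernel sizes. Sort them as $K_{(1)}\ge\dots\ge K_{(m)}$. Choose integers $M_l\in[K_{(l)},2K_{(l)}]$ such that $M_{l+1}$ divides $M_l$; powers of two always provide such a choice. Let $\mathcal B_l=\mathcal B(M_l)$ for $l\le m$, and $\mathcal B_L=\{\mathbb T^d\}$. Set $\nu_1(Q)=\|\hat w_Q\|$ for $Q\in\mathcal B_1$, and

$$
\nu_l(Q)=\Big(\sum_{Q'\in\mathcal B_{l-1},\ Q'\subseteq Q}\nu_{l-1}(Q')^{2/l}\Big)^{l/2}\qquad(Q\in\mathcal B_l,\ 2\le l\le L).
$$

Write $\nu(w)=\nu_L(\mathbb T^d)$.

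**Theorem 2 (Unequal kernel sizes).** *Let $c_0=1$, with arbitrary kernel sizes and hidden widths. Then*

$$
C^{-d}\,\mathcal R(w)\le\frac{\nu(w)^{2/L}}{(K_1\cdots K_m)^{d/L}}\le C^d\,\mathcal R(w).
$$

The exponents in this nested quasi-norm are $2,1,2/3,\dots,2/L$, from the finest scale to the coarsest. Sparsity is therefore encouraged most strongly among the widest bands. The order of the layers affects only the constant.

With several input channels, $\operatorname{tr}(\mu(Q)^{1/L})$ is a Schatten penalty. It favours predictors whose Fourier coefficients in a band lie in a common subspace of low dimension.

**Theorem 3 (Several input channels).** *Let all kernel sizes equal $K$, and let every hidden width be at least $2c_0K^d$.*

*(a) We have*

$$
\frac{C^{-d}}{\min\{c_0,L^d\}}\,\Lambda(w)\le\mathcal R(w)\le C^d\Lambda(w),
$$

*and the same holds with $\Gamma$ in place of $\Lambda$.*

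*(b) If $K\le L/\log L$, $c_0=K^d$ and $D$ is large enough, some $w\ne0$ satisfies $\mathcal R(w)\le e^{2d}\Lambda(w)/c_0$.*

Thus the constants are uniform in the number of channels at fixed depth, and uniform in the depth for a fixed number of channels. Part (b) shows that the comparison with $\Lambda$ cannot be uniform in both, and that the factor $L^d$ is necessary up to logarithms.

## 5 Random designs and minimum norm interpolation

In this section $c_0=c_L=1$ and all kernel sizes equal $K$. We observe $Xw^*$, where $X\in\mathbb R^{n\times N}$ has independent standard Gaussian entries. An interpolating network of least weight norm computes a predictor

$$
\bar w\in\arg\min\{\mathcal R(w):Xw=Xw^*\}.
$$

Its squared prediction error on a fresh input is $\|\bar w-w^*\|^2$. Let $B=(D/K)^d$. Each band contains between $2^{-d}B$ and $2^dB$ frequencies.

### 5.1 Prediction guarantees and sample complexity

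**Theorem 4 (Minimax error).** *There is a constant $C$, depending only on $d$, with the following properties.*

*(a) With probability at least $1-2e^{-n/C}$, every $w^*$ and every corresponding $\bar w$ satisfy*

$$
\|\bar w-w^*\|^2\le\big(C\mathcal R(w^*)\big)^L\min\Big\{K^d,\ \frac{N+K^d\log K}{n}\Big\}^{L-1}.
$$

*(b) Let $1\le n<N$ and $r>0$. For every design and every estimator, some $w^*$ with $\mathcal R(w^*)\le r$ has expected squared error at least*

$$
(r/C)^L\min\{K^d,N/n\}^{L-1}.
$$

When $B\ge\log K$, the two bounds match up to a constant factor in the radius $r$. If $w^*$ occupies $s$ bands, then $\Gamma(w^*)^L\le(s/K^d)^{L-1}\|w^*\|^2$. Part (a) then gives a small relative error from $O(s(B+\log K))$ examples.

### 5.2 The learning curve for sparse targets

When $K=D$ and $L=2$, the estimator is basis pursuit in the Fourier domain. It recovers a target with $k$ frequencies exactly from $O(k\log D)$ examples (cf. Candès and Tao, 2005). Local filters behave differently.

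Let $d=1$ and $\eta\in(0,1]$. Call a unit vector $w^*$ *$\eta$-sparse* if its nonzero Fourier coefficients have modulus at least $\eta$, and their frequencies are at mutual distance at least $\eta$ in $\mathbb T$.

**Theorem 5 (Learning curve).** *For every $L$ and $\eta$ there is a constant $C$ with the following property. Let $d=1$, let $w^*$ be $\eta$-sparse, and suppose that $B\ge C\log K$ and $CB\le n\le D/C$. With probability at least $1-e^{-B/4}$, every $\bar w$ satisfies*

$$
\frac1C\Big(\frac D{Kn}\Big)^{4(L-1)}\le\|\bar w-w^*\|^2\le C\Big(\frac D{Kn}\Big)^{4(L-1)}.
$$

The proof shows that the optimal filter is close to a sum of truncated sinusoids. Truncation creates side lobes, and their height sets the error. This effect is too fine to be seen through a comparison up to constants, so it needs a separate argument.

## 6 Proofs

The main notation is collected below.

| Notation | Meaning |
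|---|---|
| $D,\ d,\ N=D^d$ | Side length, spatial dimension, number of sites |
| $L,\ m=L-1$ | Depth, number of convolutional layers |
| $U_l,\ A_l,\ v$ | Filter, its symbol, readout |
| $\mathcal R$ | Representation cost per layer |
| $H,\ \Lambda$ | Diffused spectrum and its penalty |
| $\mu(Q),\ \Gamma$ | Spectral mass of a band, band penalty |
| $t=1/(LK^2),\ a=K^2/4$ | Diffusion time, and a scale with $1/(4t)=La$ |
| $B=(D/K)^d$ | Band size |

Besides Gaussian concentration for Lipschitz functions, we use four standard facts.

- **Fejér–Riesz theorem.** An even nonnegative trigonometric polynomial in one variable, of degree less than $K$, is the squared modulus of the symbol of a real filter of length $K$.
- **Hölder's inequality for singular values** (Gohberg and Krein, 1969). If $\mathsf M=\mathsf M_L\cdots\mathsf M_1$ is a product of Hilbert–Schmidt operators, then $\sum_js_j(\mathsf M)^{2/L}\le\prod_l\|\mathsf M_l\|_{\rm HS}^{2/L}$.
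- **Gaussian singular values** (Davidson and Szarek, 2001). For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+x$ of $\sqrt p$, with probability at least $1-2e^{-x^2/2}$.
- **Escape theorem** (Gordon, 1988; Vershynin, 2018). There is an absolute $c>0$ such that a set $T$ of unit vectors with $\mathbb E\sup_{h\in T}\langle g,h\rangle\le c\sqrt n$, for standard Gaussian $g$, misses $\ker X$ with probability at least $1-2e^{-cn}$.

We also use the following identity, obtained by unfolding the torus. For nonnegative functions $\kappa$ on $\mathbb R^d$, $f$ on $\mathbb T^d$ and $b$ on $\Omega$,

$$
\int f(\theta)\,(2\pi)^d\sum_{\omega\in\tilde\Omega}\kappa(\theta-\omega)b(\omega)\,d\theta=\sum_{\omega\in\Omega}b(\omega)\int_{\mathbb R^d}\kappa(\xi)f(\omega+\xi)\,d\xi. \tag{5}
$$

Finally, write $\operatorname{sinc}y=(\sin y)/y$. For $b>0$, the Fejér density $F_b(\xi)=\frac b{2\pi}\operatorname{sinc}^2(b\xi/2)$ on $\mathbb R$ has Fourier transform $(1-|k|/b)_+$.

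### 6.1 Auxiliary results

The lemmas of this subsection are proved in Section 6.3.

For a filter $U$ of kernel size $K$ and symbol $A$, let $\bar s=\frac{K-1}2(1,\dots,1)$ and $\tilde A(\theta)=e^{i\bar s\cdot\theta}A(\theta)$. For $b>0$, define its *local energy*

$$
\mathcal E_b(\theta)=\sum_{\alpha\in\mathbb N^d}\frac{\|\partial^\alpha\tilde A(\theta)\|^2}{\alpha!\,b^{|\alpha|}}.
$$

This function is periodic, since a shift by a period changes $\tilde A$ by at most a sign.

**Lemma 6.** *For all $\theta,\omega\in\mathbb R^d$,*

$$
\|A(\omega)\|^2\le e^{b|\omega-\theta|^2}\mathcal E_b(\theta),\qquad\int\mathcal E_b\le e^{dK^2/(4b)}\|U\|^2.
$$

*Consequently, for $M\ge K$,*

$$
\sum_{Q\in\mathcal B(M)}\sup_Q\|A\|^2\le e^{11d}M^d\|U\|^2. \tag{6}
$$

Inequality (6) is of the classical type due to Plancherel and Pólya (1937). The next lemma is a converse. For weights $\gamma\ge0$ on a partition, let $|\gamma|$ be their sum, and let $\gamma[\omega]$ be the weight of the band containing $\omega$.

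**Lemma 7.** *Let $K\le M\le2K$, and let $\gamma\ge0$ be weights on $\mathcal B(M)$. There is a real scalar filter $u$ of kernel size $K$ with $\|u\|^2\le4\pi^{4d}K^{-d}|\gamma|$, whose symbol satisfies $|A(\omega)|^2\ge\gamma[\omega]$ everywhere.*

We need a nested version of the variational formula for the group lasso (see Bach et al., 2012).

**Lemma 8.** *With the partitions of Theorem 2,*

$$
\nu(w)^2=\min_{\gamma_1,\dots,\gamma_m}\ \prod_{l=1}^m|\gamma_l|\sum_{\omega:\,\hat w(\omega)\ne0}\frac{\|\hat w(\omega)\|^2}{\prod_l\gamma_l[\omega]},
$$

*where $\gamma_l\ge0$ ranges over weights on $\mathcal B_l$ that are positive on the bands meeting the support of $\hat w$.*

The next two lemmas bound the diffused spectrum from below and from above.

**Lemma 9.** *We have $\Gamma(w)\le e^{\pi^2d}\Lambda(w)$.*

**Lemma 10.** *Let $(U_1,\dots,U_m,v)$ represent $w$, with all kernel sizes equal to $K$. Let $\mathcal E_{l,b}$ be the local energy of $U_l$, and put*

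$$
W(\theta)=(2\pi)^d\sum_{\omega\in\tilde\Omega}g_t(\theta-\omega)e^{ma|\theta-\omega|^2}\|\hat v(\omega)\|^2.
$$

*Then $\int W=L^{d/2}\|v\|^2$, and at every $\theta$,*

$$
\operatorname{tr}H\le W\prod_{l=1}^m\mathcal E_{l,a},\qquad\big(\operatorname{tr}(H^{1/L})\big)^L\le m^{md}\,W\prod_{l=1}^m\mathcal E_{l,a/2}.
$$

The last lemma concerns the setting of Theorem 5. In it, and in the proof of that theorem, $\lesssim$ hides constants depending only on $L$ and $\eta$. The constant $C$ of the theorem is chosen after these and is sufficiently large. In particular, $\varepsilon:=B/n\le1/C$ and $K\ge C^2$.

Let $\Sigma=-\Sigma$ be the support of $\hat w^*$, and let $k=|\Sigma|\le\eta^{-2}$. Let $\delta(\omega)$ be the distance from $\omega$ to $\Sigma$ in units of $2\pi/D$. With $n_0=\lfloor n/(32k)\rfloor\ge2B$, define the shells

$$
T_j=\{\omega\in\Omega:jn_0\le\delta(\omega)<(j+1)n_0\},\qquad j\ge0.
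$$

They are symmetric, they have size at most $n/16$, and at most $K$ of them are nonempty. For symmetric $T\subseteq\Omega$, let $V_T$ be the space of real vectors with spectrum in $T$. Its dimension is $|T|$.

For each $\sigma\in\Sigma$, fix a set $Y_\sigma$ of $16n$ frequencies of the form

$$
\sigma+2\pi j/D,\qquad n\le j\le40n,\qquad|\sin(\pi j/B)|\ge\tfrac12.
$$

Such a set exists because each period of length $B$ contains at least $B/2$ admissible integers. Since $n\le D/C$, it avoids $\Sigma$ and is at distance at least $\eta/2$ from $\Sigma\setminus\{\sigma\}$.

**Lemma 11.** *With probability at least $1-e^{-B/4}$, the following statements hold.*

*(i) For all $j$ and $h\in V_{T_j}$, we have $\frac12\sqrt n\|h\|\le\|Xh\|\le2\sqrt n\|h\|$.*

*(ii) For every $\zeta\in V_\Sigma$ there is $z$ in the row space of $X$ such that $\hat z=\hat\zeta$ on $T_0$, and $\|\hat z_{Q\setminus T_0}\|^2\lesssim\varepsilon\|\zeta\|^2$ for every $Q\in\mathcal B(K)$.*

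*(iii) If $Y\subseteq Y_\sigma$ omits at most $n/100$ points, then every $z=X^\top\beta$ satisfies $\|\hat z_{Y\cup-Y}\|^2\ge n\|\beta\|^2$.*

### 6.2 Proofs of the main results

We may assume that $w\ne0$ in Theorems 1–3.

**Proof of Theorem 1.** Take optimal weights in (1). Lemmas 6 and 10, followed by Hölder's inequality with $L$ factors, give

$$
\int(\operatorname{tr}H)^{1/L}\le\big(e^m\sqrt L\big)^{d/L}\mathcal R(w)\le3^d\,\mathcal R(w). \tag{7}
$$

For the last step, the tangent bound $\log L\le2+L/e^3$ shows that

$$
\frac{m+\frac12\log L}L\le1+\frac1{2e^3}<\log3.
$$

Inequality (7) holds for any $c_0$. For $c_0=1$ it is the claimed lower bound.

The comparison with $\Gamma$ is the case $M_l=K$ of Theorem 2, which is proved independently below. Lemma 9 then gives $\mathcal R\le C^d\Lambda$.

It remains to obtain the upper constant for $d=1$. The function $q=H^{1/L}$ is positive and even, and has integral $\Lambda(w)$. Hence $p=F_K*q$ is a positive even trigonometric polynomial of degree less than $K$, with the same integral. By the Fejér–Riesz theorem, $p=|A|^2$ for the symbol $A$ of a real filter $u$ with $\|u\|^2=\Lambda(w)$. Use $u$ in one channel of every layer, and take $\hat v=\hat w/A^m$. This readout is real, and the network represents $w$.

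Let $I=\int_{\mathbb R}F_K^{m/L}g_t^{1/L}$. For every $\omega$, Hölder's inequality gives

$$
I=\int_{\mathbb R}\big(F_K(\xi)q(\omega+\xi)\big)^{m/L}\big(g_t(\xi)q(\omega+\xi)^{-m}\big)^{1/L}d\xi\le p(\omega)^{m/L}\big((g_t*q^{-m})(\omega)\big)^{1/L}.
$$

By (5), it follows that

$$
\|v\|^2=\sum_\omega\frac{\|\hat w(\omega)\|^2}{p(\omega)^m}\le I^{-L}\int Hq^{-m}=I^{-L}\Lambda(w).
$$

So (1) yields $\mathcal R(w)\le\Lambda(w)/I$. Substituting $y=K\xi/2$ and using $1\ge\operatorname{sinc}^2y\ge1-y^2/3$, we find

$$
I=\frac{(\pi L)^{1/(2L)}}\pi\int_{\mathbb R}|\operatorname{sinc}y|^{2m/L}e^{-y^2}dy\ge\frac1\pi\int_{\mathbb R}\Big(1-\frac{y^2}3\Big)e^{-y^2}dy=\frac5{6\sqrt\pi}>\frac13.\qquad\square
$$

**Proof of Theorem 2.** Write $U_{(l)}$ and $A_{(l)}$ for the filter and symbol of the layer with kernel size $K_{(l)}$. Given optimal weights, put $\gamma_l(Q)=\sup_Q\|A_{(l)}\|^2$ for $Q\in\mathcal B_l$. By (2),

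$$
\|\hat w(\omega)\|^2\le\|\hat v(\omega)\|^2\prod_l\gamma_l[\omega].
$$

Lemma 8 and (6) therefore give

$$
\nu(w)^2\le\|v\|^2\prod_l(2e^{11}K_{(l)})^d\|U_{(l)}\|^2=(2e^{11})^{dm}(K_1\cdots K_m)^d\,\mathcal R(w)^L.
$$

Conversely, take minimisers $\gamma_l$ in Lemma 8, and apply Lemma 7 to each. Place the resulting scalar filters in one channel of the corresponding layers. Set $\hat v=\hat w/\prod_lA_l$ on the support of $\hat w$, and $\hat v=0$ elsewhere. This gives a real network representing $w$, so

$$
\mathcal R(w)^L\le(4\pi^{4d})^m(K_1\cdots K_m)^{-d}\,\nu(w)^2.
$$

Taking $L$-th roots proves both bounds. $\square$

**Proof of Theorem 3.** (a) Since $\operatorname{tr}(H^{1/L})\le c_0(\operatorname{tr}H)^{1/L}$, inequality (7) gives $\Lambda\le3^dc_0\mathcal R$. The second bound of Lemma 10, with Lemma 6 and Hölder's inequality, gives

$$
\Lambda(w)\le\big(m^me^{2m}\sqrt L\big)^{d/L}\mathcal R(w)\le(e^2L)^d\,\mathcal R(w).
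$$

By Lemma 9, all the claims now follow if $\mathcal R\le C^d\Gamma$.

We first construct a complex network with one block of $c_0$ channels per band. If $\theta_Q$ is the centre of $Q$, put

$$
\psi_Q(\theta)=K^{-d}\sum_se^{-is\cdot(\theta-\theta_Q)},\qquad P_Q=\mu(Q)^{1/(2L)}.
$$

The filter with symbol $\psi_Q$ has squared norm $K^{-d}$, and $|\psi_Q|\ge(2/\pi)^d$ on $Q$. Let $A_1$ be the block row with blocks $\psi_QP_Q$. Let $A_2,\dots,A_m$ be block diagonal with the same blocks.

For $\omega\in Q$, let block $Q$ of $\hat v(\omega)$ be $\psi_Q(\omega)^{-m}P_Q^{-m}\hat w(\omega)$, and let the other blocks vanish. The inverse is taken on the range of $\mu(Q)$, which contains the columns of $\hat w(\omega)$. These weights satisfy (2). With $S=\sum_Q\operatorname{tr}(\mu(Q)^{1/L})$, their norms obey

$$
\|U_l\|^2=K^{-d}S,\qquad\|v\|^2\le(\pi/2)^{2dm}S.
$$

Now replace each complex weight matrix $Z$ by

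$$
\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix},
$$

keeping only the first block row in the first layer and the first block column in the readout. The new network represents $\operatorname{Re}w=w$. It has width $2c_0K^d$, and each squared norm is at most doubled. Thus $\mathcal R\le2(\pi/2)^{2d}\Gamma$.

(b) We use one hidden channel and one output. Let $A_1(\theta)$ be the column $c_0^{-1/2}(e^{-is\cdot\theta})_s$, let $A_l=1$ for $l\ge2$, and let $v$ be the indicator of the origin. Then $\mathcal R(w)\le1$. As $D\to\infty$, the Riemann sums defining $H$ converge uniformly:

$$
H(\theta)_{ss'}\longrightarrow c_0^{-1}e^{-i(s-s')\cdot\theta}e^{-t|s-s'|^2}.
$$

The limit is unitarily equivalent to $(G/K)^{\otimes d}$, where $G=(e^{-t(i-j)^2})_{0\le i,j<K}$. Our hypothesis implies $K\le L$, so $1-e^{-2t}\ge t\ge L^{-3}$. The Vandermonde formula gives

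$$
\det G=\prod_{i<j}\big(1-e^{-2t(j-i)}\big)\ge L^{-3K^2/2}.
$$

Applying AM–GM to the eigenvalues, we obtain

$$
\operatorname{tr}\big((G/K)^{1/L}\big)\ge K^{1-1/L}L^{-3K/(2L)}\ge Ke^{-1/e-3/2}>Ke^{-2}.
$$

Hence $\Lambda(w)\ge e^{-2d}c_0$ for large $D$. $\square$

**Proof of Theorem 4.** (a) Write $\|h\|_{2,1}=\sum_Q\|\hat h_Q\|$. For a standard Gaussian vector $g$, concentration gives

$$
\mathbb E\max_Q\|\hat g_Q\|\le\sqrt{2^dB}+\sqrt{2d\log K}.
$$

Also $\langle g,h\rangle\le\|h\|_{2,1}\max_Q\|\hat g_Q\|$. Apply the escape theorem to the unit vectors whose $\|\cdot\|_{2,1}$ norm is at most a small multiple of $\sqrt{n/(B+\log K)}$. Together with $\|h\|\le\|h\|_{2,1}$, this shows that, with the stated probability,

$$
\|h\|\le\lambda\|h\|_{2,1}\quad\text{for all }h\in\ker X,\qquad\lambda^2=\min\Big\{1,\frac{C(B+\log K)}n\Big\}.
$$

Hölder's inequality gives

$$
\|h\|_{2,1}\le\Big(\sum_Q\|\hat h_Q\|^{2/L}\Big)^{L/(2m)}\|h\|^{1-1/m}.
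$$

Therefore $\|h\|^2\le(\lambda^2K^d)^m\,\Gamma(h)^L$ on $\ker X$. Take $h=\bar w-w^*$. Since $2/L\le1$, the penalty $\Gamma$ is subadditive. Theorem 1 and $\mathcal R(\bar w)\le\mathcal R(w^*)$ give $\Gamma(h)\le C\mathcal R(w^*)$, as required.

(b) Choose at most $C\max\{1,n/B\}$ bands containing at least $n+1$ frequencies, and add the negatives of those frequencies. The reflection of a band meets at most $2^d$ bands. The resulting symmetric set therefore meets $s\le C\max\{1,n/B\}$ bands, after enlarging $C$.

The real vectors with spectrum in this set form a space of dimension greater than $n$. So it contains a nonzero $h\in\ker X$, which we scale to have $\mathcal R(h)=r$. By Theorem 1 and Hölder's inequality,

$$
r^L\le C^L(s/K^d)^m\|h\|^2.
$$

The targets $h$ and $-h$ produce the same observations. Any estimator has expected squared error at least $\|h\|^2$ on one of them. $\square$

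**Proof of Theorem 5.** We work on the event of Lemma 11.

*Step 1: reduction to one filter.* For $u\in\mathbb R^K$, define

$$
\varphi_u(\theta)=K^{-1/2}\sum_su_se^{-is\theta},\qquad\Psi(u,w)=\sum_\omega\frac{|\hat w(\omega)|^2}{|\varphi_u(\omega)|^{2m}},
$$

with $0/0=0$. We claim that

$$
\mathcal R(w)^L=K^{-m}\min_{\|u\|=1}\Psi(u,w).
$$

At depth two this is the reduction to one channel of Jagadeesan et al. (2022). In general, normalise every $U_l$ to have norm one. By the Fejér–Riesz theorem, $m^{-1}\sum_l\|A_l\|^2=K|\varphi_u|^2$ for a real unit vector $u$. Then (2) and AM–GM give $\|v\|^2\ge K^{-m}\Psi(u,w)$. Using $u$ in every layer attains this value, which proves the claim.

Fix $u$ so that $(u,\bar w)$ minimises $\Psi$ over unit filters and interpolating predictors. Put $p=|\varphi_u|^2$. This function is even and at most one, and (6) gives $\sum_Q\sup_Qp\lesssim1$.

*Step 2: decomposition of the filter.* Write $u=u'+r$, where $u'$ is the orthogonal projection of $u$ onto the span of the vectors $(e^{is\sigma})_s$, $\sigma\in\Sigma$. Both parts are real, and $\varphi_r$ vanishes on $\Sigma$. Put $\rho=\|r\|$. For some coefficients $b_\sigma$,

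$$
\varphi_{u'}(\theta)=\sum_{\sigma\in\Sigma}b_\sigma\psi(\theta-\sigma),\qquad\psi(\xi)=\frac1K\sum_se^{-is\xi},\qquad|\psi(\xi)|=\frac{|\sin(K\xi/2)|}{K|\sin(\xi/2)|}. \tag{8}
$$

We have $|\psi(\xi)|\le\pi/(K|\xi|)$ for $|\xi|\le\pi$. Hence the Gram matrix $(\psi(\sigma-\sigma'))$ is within $k\pi/(K\eta)\le1/2$ of the identity in operator norm. It follows that

$$
\tfrac23(1-\rho^2)\le\sum_\sigma|b_\sigma|^2\le2,\qquad p(\omega)\lesssim\frac{B^2}{\delta(\omega)^2}+|\varphi_r(\omega)|^2.
$$

At most $O(k)$ bands meet any set $\{jB\le\delta<(j+1)B\}$, and each band meets at most two shells. Applying (6) to $r$ and summing, we obtain

$$
\sum_Q\max_{(\Omega\cap Q)\setminus T_0}p\lesssim\varepsilon+\rho^2,\qquad\sum_{j\ge1}\max_{T_j}p\lesssim\varepsilon^2+\rho^2, \tag{9}
$$

where an empty maximum is zero.

*Step 3: the filter passes every target frequency.* By the Gram matrix bound, the vector $u_0$ of least norm with $\varphi_{u_0}=1$ on $\Sigma$ has $\|u_0\|^2\le2k$. It is real because $\Sigma$ is symmetric. Thus

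$$
\Psi(u,\bar w)\le\Psi(u_0/\|u_0\|,w^*)\le(2k)^m.
$$

Fix $\sigma\in\Sigma$. Let $\zeta$ be the component of $w^*$ at the frequencies $\pm\sigma$, and take $z$ from Lemma 11(ii). Then $\|\zeta\|^2=\langle z,w^*\rangle=\langle z,\bar w\rangle$. By Cauchy–Schwarz,

$$
\|\zeta\|^4\le\Psi(u,\bar w)\sum_\omega p(\omega)^m|\hat z(\omega)|^2\lesssim\|\zeta\|^2\big(p(\sigma)^m+\varepsilon\big).
$$

Since $\|\zeta\|\ge\eta$ and $\varepsilon$ is small, $p\gtrsim1$ on $\Sigma$. In particular $u'\ne0$.

*Step 4: the upper bound.* Now define $\zeta\in V_\Sigma$ by $\hat\zeta=\hat w^*/p^m$, so that $\|\zeta\|\lesssim1$. Take the corresponding $z$ from Lemma 11(ii), and put

$$
h=\bar w-w^*,\qquad\tau=\sum_{\omega\notin T_0}p(\omega)^m|\hat z(\omega)|^2.
$$

Since $\langle z,h\rangle=0$, Cauchy–Schwarz gives $|\langle\zeta,h\rangle|\le\sqrt{\tau\Psi(u,h)}$. By optimality,

$$
\Psi(u,w^*)+2\langle\zeta,h\rangle+\Psi(u,h)=\Psi(u,\bar w)\le\Psi(u'/\|u'\|,w^*)=(1-\rho^2)^m\Psi(u,w^*).
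$$

As $\Psi(u,w^*)\ge1$, this implies $\rho^2+\Psi(u,h)\le2\sqrt{\tau\Psi(u,h)}$. Hence

$$
\rho^2\le\tau,\qquad\Psi(u,h)\le4\tau.
$$

Lemma 11(ii), (9) and $p\le1$ give $\tau\lesssim\varepsilon(\varepsilon+\rho^2)$. For small $\varepsilon$ we conclude that $\rho\lesssim\varepsilon$.

By (9), we now have $p\lesssim\varepsilon^2$ on $\Omega\setminus T_0$. This improves the bound on $\tau$ to $\tau\lesssim\varepsilon^{2m}$. Another application of Cauchy–Schwarz yields

$$
\sum_{j\ge1}\|\hat h_{T_j}\|\le\Big(\sum_{j\ge1}\max_{T_j}p^m\Big)^{1/2}\Psi(u,h)^{1/2}\lesssim\varepsilon^{2m}.
$$

Finally, $Xh=0$ and Lemma 11(i) give $\|\hat h_{T_0}\|\le4\sum_{j\ge1}\|\hat h_{T_j}\|$. Therefore $\|h\|^2\lesssim\varepsilon^{4m}$.

*Step 5: the lower bound.* Choose $\sigma$ with $|b_\sigma|\gtrsim1$. On $Y_\sigma$, formula (8) gives $|\psi(\omega-\sigma)|\ge\varepsilon/(80\pi)$. The other terms of $\varphi_{u'}$ have total modulus $\lesssim1/K\le\varepsilon/C$. Thus $|\varphi_{u'}|\ge2c\varepsilon$ on $Y_\sigma$, for some $c>0$ depending only on $L$ and $\eta$.

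By Parseval's identity,

$$
\sum_{\omega\in\Omega}|\varphi_r(\omega)|^2=B\rho^2\lesssim B\varepsilon^2.
$$

The number of frequencies with $|\varphi_r|>c\varepsilon$ is therefore $\lesssim B$, and so is at most $n/100$. Remove these from $Y_\sigma$ to obtain $Y$. Then $p\ge c^2\varepsilon^2$ on $Y\cup-Y$.

Let $\Pi$ be the real symmetric circulant matrix with eigenvalues $p(\omega)^m$. Since $\bar w$ minimises $\Psi(u,\cdot)$, we have $\bar w=\Pi^{1/2}y$, where $y$ is the solution of least norm of $X\Pi^{1/2}y=Xw^*$. Hence $\bar w=\Pi z'$ for some $z'=X^\top\beta$.

Step 4 gives $\|h\|\le1/2$, so the component of $\bar w$ in $V_\Sigma$ has norm at least $1/2$. Using $p\le1$ and Lemma 11(i),

$$
\tfrac14\le\|\hat z'_{T_0}\|^2\le4n\|\beta\|^2.
$$

The target has no spectrum in $Y\cup-Y$. Lemma 11(iii) now gives

$$
\|h\|^2\ge\sum_{\omega\in Y\cup-Y}p(\omega)^{2m}|\hat z'(\omega)|^2\ge(c\varepsilon)^{4m}n\|\beta\|^2\ge\frac{(c\varepsilon)^{4m}}{16}.\qquad\square
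$$

### 6.3 Proofs of the auxiliary results

**Proof of Lemma 6.** Put $\xi=\omega-\theta$. Taylor's formula and Cauchy–Schwarz give

$$
\|A(\omega)\|^2\le\Big(\sum_\alpha\frac{\|\partial^\alpha\tilde A(\theta)\|\,|\xi^\alpha|}{\alpha!}\Big)^2\le\mathcal E_b(\theta)\sum_\alpha\frac{b^{|\alpha|}\xi^{2\alpha}}{\alpha!}=\mathcal E_b(\theta)e^{b|\xi|^2}.
$$

Parseval's identity, applied to each derivative, gives

$$
\int\mathcal E_b=\sum_s\|U(s)\|^2e^{|s-\bar s|^2/b},
$$

and $|s-\bar s|^2\le dK^2/4$. For (6), take $b=K^2/4$. If $\theta\in Q$, then $\sup_Q\|A\|^2\le e^{\pi^2d}\mathcal E_b(\theta)$. Average this over $\theta\in Q$, sum over $Q$, and use $\pi^2+1<11$. $\square$

**Proof of Lemma 7.** Let $f(\theta)=\sqrt{\gamma[\theta]}+\sqrt{\gamma[-\theta]}$ and $F(\xi)=\prod_iF_{K/2}(\xi_i)$. The function $\pi^{2d}F*f$ is real and even, and its frequencies satisfy $|k_i|<K/2$. After multiplication by a character, it is the symbol of a real filter $u$ of kernel size $K$. Convolution with a probability density contracts $L^2$, so

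$$
\|u\|^2\le\pi^{4d}\int f^2\le4\pi^{4d}M^{-d}|\gamma|.
$$

If $|\xi_i|\le2\pi/M$, then $F_{K/2}(\xi_i)\ge K/\pi^3$. Keeping only the contribution of the band that contains $\omega$, we get

$$
(F*f)(\omega)\ge\Big(\frac{2\pi}M\cdot\frac K{\pi^3}\Big)^d\sqrt{\gamma[\omega]}\ge\pi^{-2d}\sqrt{\gamma[\omega]}.\qquad\square
$$

**Proof of Lemma 8.** Bands that miss the support of $\hat w$ may be given weight zero, and we omit them. Let $\gamma_j(Q)$ denote the total weight of the bands of $\mathcal B_j$ inside $Q$. We show by induction that, for $Q\in\mathcal B_l$,

$$
\nu_l(Q)^2=\min\ \prod_{j<l}\gamma_j(Q)\sum_{\omega\in Q}\frac{\|\hat w(\omega)\|^2}{\prod_{j<l}\gamma_j[\omega]}.
$$

For $l=1$ this is the definition, and for $l=L$ it is the lemma.

Let $Q\in\mathcal B_{l+1}$. For each $Q'\in\mathcal B_l$ inside $Q$, put

$$
e(Q')=\sum_{\omega\in Q'}\frac{\|\hat w(\omega)\|^2}{\prod_{j\le l}\gamma_j[\omega]}.
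$$

The induction hypothesis gives $\nu_l(Q')^2\le e(Q')\prod_{j\le l}\gamma_j(Q')$. Hölder's inequality with $l+1$ factors then yields

$$
\nu_{l+1}(Q)^2=\Big(\sum_{Q'}\nu_l(Q')^{2/(l+1)}\Big)^{l+1}\le\prod_{j\le l}\gamma_j(Q)\sum_{Q'}e(Q').
$$

For equality, take minimisers inside each $Q'$. Rescaling any $\gamma_j$ inside $Q'$ preserves their optimality, so we may arrange that $\gamma_j(Q')=\nu_l(Q')^{2/(l+1)}$ for every $j\le l$. Then $e(Q')$ has this same value, and Hölder's inequality is an equality. $\square$

**Proof of Lemma 9.** If $\theta$ and $\omega$ lie in the same band, then

$$
(2\pi)^dg_t(\theta-\omega)\ge(\pi LK^2)^{d/2}e^{-Ld\pi^2}\ge K^de^{-Ld\pi^2}.
$$

Thus $H(\theta)\succeq K^de^{-Ld\pi^2}\mu(Q)$ for $\theta\in Q$. Eigenvalues are monotone in the semidefinite order. Taking traces of $L$-th roots and integrating proves the lemma. $\square$

**Proof of Lemma 10.** Since $1/(4t)=La$, we have $\int_{\mathbb R^d}g_t(\xi)e^{ma|\xi|^2}d\xi=L^{d/2}$. Identity (5) gives the integral of $W$. The bound on $\operatorname{tr}H$ follows by applying Lemma 6 to each factor in (2).

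For the second bound, we factor the network through Fock spaces (Bargmann, 1961). For a power series $f(z)=\sum_\alpha f_\alpha z^\alpha$ in $d$ variables, put

$$
\|f\|_b^2=\sum_\alpha\alpha!\,b^{-|\alpha|}\|f_\alpha\|^2.
$$

Let $\mathcal F_b^c$ be the resulting Hilbert space of series whose coefficients are row vectors of length $c$. Let $\mathcal F_0^c$ consist of the constants. The series $(b^{|\alpha|}/\alpha!)^{1/2}z^\alpha e_j^\top$ form an orthonormal basis, with only $\alpha=0$ used when $b=0$.

If $f$ is scalar, then

$$
\|fg\|_{b+b'}\le\|f\|_b\|g\|_{b'}. \tag{10}
$$

To see this, apply Cauchy–Schwarz to each coefficient of $fg$, using the binomial identity

$$
\sum_{\alpha'+\alpha''=\alpha}\frac{b^{|\alpha'|}(b')^{|\alpha''|}}{\alpha'!\,\alpha''!}=\frac{(b+b')^{|\alpha|}}{\alpha!}.
$$

Fix $\theta$. For $1\le l\le m$, define

$$
\mathsf M_l:\mathcal F_{(l-1)a}^{c_{l-1}}\to\mathcal F_{la}^{c_l},\qquad(\mathsf M_lf)(z)=f(z)\tilde A_l(\theta+z).
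$$

The image of a basis element is a monomial times a row of $\tilde A_l(\theta+z)$. Apply (10) with $b=(l-\frac12)a$ and $b'=a/2$. The squared norms of these rows sum to $\mathcal E_{l,a/2}(\theta)$, so

$$
\|\mathsf M_l\|_{\rm HS}^2\le\mathcal E_{l,a/2}(\theta)\sum_\alpha\Big(\frac{l-1}{l-\frac12}\Big)^{|\alpha|}=(2l-1)^d\,\mathcal E_{l,a/2}(\theta).
$$

Let $\mathsf M_L$ send $f\in\mathcal F_{ma}^{c_m}$ to the sequence

$$
\Big(\sqrt{(2\pi)^dg_t(\theta-\omega)}\ f(\omega-\theta)\,\hat v(\omega)\Big)_{\omega\in\tilde\Omega}.
$$

Summing over the basis gives $\|\mathsf M_L\|_{\rm HS}^2=W(\theta)$.

At real arguments, $\tilde A_l$ and $A_l$ differ by a scalar of modulus one. By (2), the product $\mathsf M=\mathsf M_L\cdots\mathsf M_1$ therefore satisfies $\|\mathsf My\|^2=yH(\theta)y^*$ for every row vector $y$. Its squared singular values are the eigenvalues of $H(\theta)$. Hölder's inequality for singular values and the AM–GM bound $\prod_{l\le m}(2l-1)\le m^m$ complete the proof. $\square$

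**Proof of Lemma 11.** In orthonormal coordinates, the restrictions of $X$ to orthogonal subspaces are independent standard Gaussian matrices. Since $|T_j|\le n/16$, statement (i) fails with probability at most $2Ke^{-n/32}$.

For (ii), we use the least squares dual vector familiar from compressed sensing (Candès and Tao, 2005). Let $X_0$ be the restriction of $X$ to $V_{T_0}$, and put

$$
\beta=X_0(X_0^\top X_0)^{-1}\zeta,\qquad z=X^\top\beta.
$$

Then $\hat z=\hat\zeta$ on $T_0$, and (i) gives $\|\beta\|\le2\|\zeta\|/\sqrt n$. For fixed $\zeta$ and conditionally on $X_0$, the component of $z$ orthogonal to $V_{T_0}$ is $\|\beta\|$ times a standard Gaussian vector. Hence

$$
\|\hat z_{Q\setminus T_0}\|\le(\sqrt{2B}+\sqrt B)\|\beta\|
$$

except with probability $e^{-B/2}$. Take a union bound over the bands and over an orthonormal basis of $V_\Sigma$. Linearity extends the estimate to all $\zeta$, at the cost of a factor $\sqrt k$. This adds at most $kKe^{-B/2}$ to the failure probability.

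For (iii), each $V_{Y\cup-Y}$ has dimension at least $15n$. The least singular value of $X^\top$ projected onto this space is at least $\sqrt{15n}-2\sqrt n\ge\sqrt n$, except with probability $2e^{-n/2}$. There are at most $k(1600e)^{n/100}\le ke^{n/10}$ sets $Y$.

The total failure probability is at most $2Ke^{-n/32}+kKe^{-B/2}+2ke^{-2n/5}$. For sufficiently large $C$, this is at most $e^{-B/4}$. $\square$

## 7 Conclusion

We have determined, up to constant factors, the penalty that weight norm induces in linear convolutional networks with local filters. The kernel size sets the width of the frequency groups, and the depth sets the exponent of the penalty across them. Both are captured by heat flow on the power spectrum for time $1/(LK^2)$. Interpolation with minimum norm attains the resulting minimax rate. On Fourier-sparse targets its error follows a power law of exponent $4(L-1)$.

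Our results concern circular convolutions of stride one, and global minimisers of the weight norm. We do not show that gradient descent reaches these minimisers. Natural next questions are the cost for networks with strides or pooling, and for narrow networks with many input channels.

## References

Bach, F., Jenatton, R., Mairal, J. and Obozinski, G. (2012). Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1).

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14.

Blackman, R. B. and Tukey, J. W. (1958). *The Measurement of Power Spectra*. Dover.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51.

Dai, Z., Karzand, M. and Srebro, N. (2021). Representation costs of linear neural networks: analysis and design. *NeurIPS*.

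Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Ghosh, S. and Mukherjee, S. S. (2025). Learning under latent group sparsity via diffusion on networks. arXiv:2507.15097.

Godfrey, C., Bishoff, E., Mckay, M., Brown, D., Jorgenson, G., Kvinge, H. and Byler, E. (2022). Testing predictions of representation cost theory with CNNs. arXiv:2210.01257.

Gohberg, I. C. and Krein, M. G. (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. (2018). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*. arXiv:1806.00468.

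Hyvärinen, A., Hoyer, P. O. and Inki, M. (2001). Topographic independent component analysis. *Neural Computation*, 13.

Jagadeesan, M., Razenshteyn, I. and Gunasekar, S. (2022). Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT*. arXiv:2102.12238.

Kohn, K., Merkh, T., Montúfar, G. and Trager, M. (2022). Geometry of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 6. arXiv:2108.01538.

Lawrence, H., Georgiev, K., Dienes, A. and Kiani, B. T. (2022). Implicit bias of linear equivariant networks. *ICML*.

Luo, W., Li, Y., Urtasun, R. and Zemel, R. (2016). Understanding the effective receptive field in deep convolutional neural networks. *NeurIPS*.

Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.

Pilanci, M. and Ergen, T. (2020). Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. *ICML*.

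Plancherel, M. and Pólya, G. (1937). Fonctions entières et intégrales de Fourier multiples. *Commentarii Mathematici Helvetici*, 9–10.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wen, Y. and Jacot, A. (2024). Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. *ICML*. arXiv:2402.08010.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68.

Yun, C., Krishnan, S. and Mobahi, H. (2021). A unifying view on implicit bias in training linear neural networks. *ICLR*.
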